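# A short proof of global and superlinear convergence for an inexact derivative-free quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main convergence theorem of Arias and Gómez for their inexact derivative-free quasi-Newton method. As in their work, the function is continuously differentiable, the algorithm is assumed not to break down, and the Jacobian approximations have uniformly bounded inverses. One geometric series shows that the iterates converge to a solution and also bounds the error by the residual. If the Dennis–Moré condition holds and the forcing terms tend to zero, one first-order expansion then gives eventual acceptance of the full step and Q-superlinear convergence. Four of the original assumptions are not needed: existence of a solution, existence of a cluster point, Lipschitz continuity of the Jacobian, and its nonsingularity at the limit.

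**Keywords** Inexact quasi-Newton methods · Derivative-free line search · Dennis–Moré condition · Global convergence · Superlinear convergence

**Mathematics Subject Classification (2020)** 65H10 · 90C53 · 90C56

## 1 Introduction

Consider the system of equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuously differentiable.

Quasi-Newton methods for (1) replace the Jacobian $F'(x_k)$ by a matrix $B_k$, and inexact Newton methods solve the Newton equation only up to a relative tolerance $\theta_k$. Superlinear convergence to a solution with nonsingular Jacobian was characterized for the first class by Dennis and Moré [1], and for the second by Dembo, Eisenstat and Steihaug [2].

In [3], Arias and Gómez combined both devices with a line search along two opposite directions and called the result IFDQ. Their theory culminates in [3, Theorem 5]: under hypotheses **H1**–**H4**, recalled in Section 3, if $\theta_k\to0$ and the iterates have a cluster point $x^*$ with $F'(x^*)$ nonsingular, then they converge superlinearly to $x^*$. The proof has four stages. It traps the iterates in a neighborhood of $x^*$, shows that full steps are accepted, derives an error recursion by comparison with the Newton step, and refines that recursion.

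A shorter proof can be assembled from earlier work. Convergence follows by summing the step lengths, as in Eisenstat and Walker [4] and Morini, Porcelli and Toint [5]. The rate then follows by the arguments of [1, 2]. This route still needs a separate estimate of the error in terms of the residual. That estimate is obtained from the nonsingularity of $F'(x^*)$ or, in [6, Theorem 6.3], from strong metric subregularity.

In this paper we remove that step as well. When the inverses of the $B_k$ are uniformly bounded, the sum that proves convergence, started at index $k$ instead of $0$, already is the required estimate. The resulting proof uses no trapping neighborhood, no inverse Jacobian, no perturbation lemma and no comparison with the Newton step. It yields Theorems 1 and 5 of [3] under fewer hypotheses.

The tools themselves are not new, and our contribution is the reduction of the IFDQ theory to them. The splitting of the new residual goes back to [1, 2]. Tails of the series of steps are used in the analysis of the Levenberg–Marquardt method under a local error bound [7]. Themelis and Patrinos [8] use steps bounded by the residual for nonexpansive fixed-point problems, and obtain superlinear rates under metric subregularity. Closest in technique is Roubal's semilocal analysis of a semismooth\* Newton method [9, Section 3], which also passes from step and residual bounds to an error bound at the iterates, and from there to a Q-superlinear rate. Our proofs do not invoke any of these results.

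Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 gives examples that clarify the hypotheses, including counterexamples to two intermediate statements of [3] that our proof bypasses. Section 5 closes with some remarks.

## 2 Algorithm

We restate the method of [3]. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and

$$r_k=\|F(x_k)\|.$$

---

**Algorithm 1** IFDQ [3].

**Require:** $x_0\in\mathbb{R}^n$, $\lambda\in(0,\frac13)$, $\beta,\theta\in(0,1)$ and an invertible matrix $B_0$. For $k=0,1,\dots$:

**Step 1:** Choose $\theta_k\in(0,\theta)$ and a vector $d_k$ with

$$\|B_kd_k+F(x_k)\|\le\theta_kr_k. \tag{2}$$

**Step 2:** Start from $\alpha_k=1$.

1. If $\|F(x_k+\alpha_kd_k)\|<(1-\lambda\alpha_k)r_k$, accept $x_{k+1}=x_k+\alpha_kd_k$.
2. Otherwise, if $\|F(x_k-\alpha_kd_k)\|<(1-\lambda\alpha_k)r_k$, accept $x_{k+1}=x_k-\alpha_kd_k$.
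3. If both tests fail, replace $\alpha_k$ by $\beta\alpha_k$. Return to line 1 if $\alpha_k\ge\lambda$, and break down if not.

**Step 3:** Choose an invertible matrix $B_{k+1}$.

---

**Remark 1** As in [3], a *sequence generated by IFDQ* is an infinite one, that is, the algorithm does not break down.

**Remark 2** Every accepted step length satisfies $\lambda\le\alpha_k\le1$. Hence

$$\|x_{k+1}-x_k\|\le\|d_k\|\qquad\text{and}\qquad r_{k+1}<(1-\lambda^2)\,r_k. \tag{3}$$

In particular $r_k>0$. Thus no iterate solves (1), and $d_k\ne0$ by (2), so the quotients below are well defined.

## 3 Convergence theory

The hypotheses of [3] are the following. We keep their labels, but use only **H2** and **H4**.

**H1.** Problem (1) has a solution.

**H2.** For some $T>0$, we have $\|B_k^{-1}\|<T$ for every $k$.

**H3.** $F'$ is Lipschitz continuous on $\mathbb{R}^n$.

**H4.** The Dennis–Moré condition holds: $\|(B_k-F'(x_k))d_k\|/\|d_k\|\to0$.

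The first theorem gives convergence and the error estimate together.

**Theorem 1** *Assume **H2**, and let $\{x_k\}$ be a sequence generated by IFDQ. Then $\{x_k\}$ converges to a solution $x^*$ of (1), and*

$$\|x_k-x^*\|\le\frac{2T}{\lambda^2}\,r_k\qquad\text{for all }k\ge0. \tag{4}$$

*Proof* By (2), $\|B_kd_k\|\le(1+\theta_k)r_k\le2r_k$, so **H2** gives

$$\|d_k\|\le2Tr_k. \tag{5}$$

By (3) and (5), for every $k$,

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le2T\sum_{j\ge k}r_j\le2Tr_k\sum_{i\ge0}(1-\lambda^2)^i=\frac{2T}{\lambda^2}\,r_k.$$

Hence $\{x_k\}$ is a Cauchy sequence, and its limit $x^*$ satisfies (4) by the triangle inequality. Since $r_k\to0$ by (3) and $F$ is continuous, $F(x^*)=0$. □

The second theorem is the main result.

**Theorem 2** *Assume **H2** and **H4**, and let $\{x_k\}$ be a sequence generated by IFDQ with $\theta_k\to0$. Then $x_{k+1}=x_k+d_k$ for all large $k$, and $\{x_k\}$ converges Q-superlinearly to a solution $x^*$ of (1):*

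$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof* By Theorem 1 and (5), $x_k\to x^*$, $F(x^*)=0$ and $d_k\to0$. Write

$$F(x_k+d_k)=\big[F(x_k)+B_kd_k\big]+\big[F'(x_k)-B_k\big]d_k+\int_0^1\big[F'(x_k+td_k)-F'(x_k)\big]d_k\,dt. \tag{6}$$

The first term has norm at most $\theta_kr_k=o(r_k)$. The second is $o(\|d_k\|)$ by **H4**, and so is the third, because $F'$ is continuous at $x^*$. In view of (5),

$$\|F(x_k+d_k)\|=o(r_k).$$

For all large $k$ the left side is therefore less than $(1-\lambda)r_k$, which is the first test made in Step 2. Thus $x_{k+1}=x_k+d_k$ for all large $k$, and $r_{k+1}/r_k\to0$. Finally, by (4),

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\frac{2T}{\lambda^2}\cdot\frac{r_{k+1}}{r_k}\cdot\frac{\|F(x_k)-F(x^*)\|}{\|x_k-x^*\|}\longrightarrow0,$$

since the last factor is bounded by the differentiability of $F$ at $x^*$. □

The statements of Arias and Gómez are special cases.

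**Corollary 1** *Assume **H2**, and let $x^*$ be any cluster point of a sequence $\{x_k\}$ generated by IFDQ. Then $F(x^*)=0$ and $x_k\to x^*$. If also **H4** holds and $\theta_k\to0$, the convergence is Q-superlinear.*

*Proof* The sequence converges by Theorem 1, so $x^*$ is its limit. The claims now follow from Theorems 1 and 2. □

Corollary 1 contains Theorems 1 and 5 of [3]. It also contains Theorem 2 of [3], on isolated cluster points, when that theorem is read under **H2**. Its proof in [3] uses **H2**, and Example 2 below shows that this hypothesis cannot be omitted.

This completes the proof of the main theorem. The next two remarks, which are not needed for it, concern the intermediate Theorems 3 and 4 of [3]. Those theorems assume that $F'(x^*)$ is nonsingular and use the constant $M=\max\{T,\|F'(x^*)^{-1}\|\}$.

**Remark 3** (Full steps without **H4**) Assume **H2**, and suppose that $\theta_k<\frac13-\lambda$ and $\|F'(x_k)-B_k\|\le1/(6T)$ for all large $k$. The integral in (6) is still $o(r_k)$. By (2), (5) and (6), for all large $k$,

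$$\|F(x_k+d_k)\|\le\Big(\tfrac13-\lambda+\tfrac13+o(1)\Big)r_k<(1-\lambda)r_k,$$

so the full step is accepted. Theorem 3 of [3] states this conclusion with the threshold $1/(24M^3)$ in place of $1/(6T)$, and its proof takes the former to be the smaller. This holds when $M>\frac12$. For small $M$ the statement can fail, as Example 3 shows.

**Remark 4** (Linear rates) Under **H2** alone, (3) and (4) give the R-linear estimate

$$\|x_k-x^*\|\le\frac{2T}{\lambda^2}(1-\lambda^2)^k\,r_0.$$

If also $F'(x^*)$ is nonsingular, consider the norm $\|y\|_*=\|F'(x^*)y\|$ used in [2]. Differentiability gives $r_k/\|x_k-x^*\|_*\to1$, so by (3)

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|_*}{\|x_k-x^*\|_*}\le1-\lambda^2.$$

The linear convergence asserted in [3, Theorem 4] therefore holds in both of these senses. The Euclidean Q-linear estimate claimed in its proof can fail, as Example 4 shows.

## 4 Examples

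All examples use $\lambda=\frac1{10}$ and $\beta=\theta=\frac12$, and can be checked by hand. The first shows that Theorem 2 covers cases that [3, Theorem 5] does not.

**Example 1** Let $F(u,v)=(u+u^2,\,v^2)$ and $x_0=(1,0)$. At $x_k=(u_k,0)$ with $u_k>0$, take $B_k=\operatorname{diag}(1+2u_k,1)$, $d_k=-B_k^{-1}F(x_k)$ and $\theta_k=1/(k+3)$. Then

$$x_k+d_k=\Big(\frac{u_k^2}{1+2u_k},\,0\Big),\qquad\frac{\|F(x_k+d_k)\|}{r_k}=\frac{u_k+u_k^2}{(1+2u_k)^2}<\frac14,$$

so every full step is accepted and $x_k\to0$. Since $\|B_k^{-1}\|=1$ and $(B_k-F'(x_k))d_k=0$, Theorem 2 applies. However, $F'(0)$ is singular. Moreover $\|F(0,v)\|=v^2$, so no bound of the form $\operatorname{dist}(x,F^{-1}(0))\le c\|F(x)\|$ holds on a neighborhood of the limit, although (4) holds at the iterates.

The second example shows that convergence can fail without **H2**.

**Example 2** Let $F(x)=x^2-1$ and $x_k=(-1)^k\sqrt{1+4^{-k}}$. Put $d_k=x_{k+1}-x_k$ and $B_k=-F(x_k)/d_k$. The left side of (2) vanishes and $r_{k+1}=r_k/4$, so IFDQ generates this sequence. It has the two isolated cluster points $\pm1$, and $F'$ is nonzero at both.

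The last two examples explain the form of Remarks 3 and 4.

**Example 3** Let $F(x)=30x$, $x_0=1$, $B_k=10$, $d_k=-3x_k$ and $\theta_k=\frac1{10}$. We may take $T=M=\frac19$, and then

$$|F'(x_k)-B_k|=20<\frac{729}{24}=\frac1{24M^3}.$$

Step 2 rejects the trial points $-2x_k$ and $4x_k$, and accepts $-x_k/2$. Thus $x_k\to0$ and all hypotheses of [3, Theorem 3] hold, but $\alpha_k=\frac12$ for every $k$.

**Example 4** Let $F(u,v)=(u,100v)$, $B_k=\operatorname{diag}(1,100)$ and $\theta_k=\frac1{50}$, and put

$$x_{2j}=2500^{-j}(0,1),\qquad x_{2j+1}=2500^{-j}(2,0),\qquad d_k=x_{k+1}-x_k.$$

Then $\|B_kd_k+F(x_k)\|=r_{k+1}=r_k/50$, so IFDQ generates this sequence. With $T=M=2$, we have $B_k=F'(x_k)$ and $\theta_k<\min\{1/(12M^2),\frac13-\lambda\}$, so all hypotheses of [3, Theorem 4] hold with $x^*=0$. Yet $\|x_{k+1}\|=2\|x_k\|$ for every even $k$.

## 5 Final remarks

The convergence theory of IFDQ rests on two inequalities. The line search reduces the residual by a fixed factor, and **H2** bounds each step by a multiple of the residual. Together they give the error estimate (4), for which only continuity of $F$ is needed. Under **H4** and $\theta_k\to0$, the expansion (6) shows that the residuals decrease superlinearly, and (4) transfers this rate to the iterates.

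As in [3], the results are conditional. They do not assert that the line search never breaks down, or that a particular update of $B_k$ satisfies **H2** and **H4**.
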